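# Learning Switched Linear Dynamics in Time Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that fits a switched linear system to arbitrary noisy data in time polynomial in the number $n$ of state variables and linear in the number $N$ of data points. Berger et al. showed that a gap between two error tolerances makes this problem solvable in time linear in $N$, at a cost exponential in $n^3$. We show that the gap also removes the exponential dependence on $n$, provided that the model may use additional modes. If $m$ matrices of norm at most $\gamma$ fit the data with relative tolerance $\epsilon_1$, we find $2^{O(m\kappa^2)}\log N$ matrices of norm at most $\gamma$ that fit it with tolerance $\epsilon_2$, where $\kappa=\gamma/(\epsilon_2-\epsilon_1)$. This number does not depend on the dimension, and nothing is assumed about the states or the switching signal. The algorithm relaxes the unknown modes to an ellipsoid of matrices and samples from the associated Gaussian distribution. It also tolerates outliers. With an arbitrarily small fraction of outliers, both exponentials are unavoidable: using $2^{o(m)}$ modes is NP-hard, and under the Unique Games Conjecture so is using $2^{o(\kappa^{1/3})}$ modes when $m=2$.

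## 1 Introduction

A switched linear system evolves by applying, at each time step, one of finitely many matrices called modes. We study how to learn such a system from observed transitions $(\mathbf{x}_i,\mathbf{x}_i')$, $i=1,\dots,N$, when the active mode is not recorded. The task is to find matrices $A_1,\dots,A_m\in\mathbb{R}^{n\times n}$ such that every transition satisfies $\|\mathbf{x}_i'-A_j\mathbf{x}_i\|\le\epsilon\|\mathbf{x}_i\|+\tau$ for some $j$. This is NP-hard already for two modes [14].

Berger, Narasimhamurthy, Watanabe, Lahijanian and Sankaranarayanan [4] introduced a version with a gap. The algorithm may use tolerance $\epsilon_2$, and it must succeed only when a smaller tolerance $\epsilon_1$ is attainable. Writing $\epsilon_{\mathsf{gap}}=\epsilon_2-\epsilon_1$, they obtain the running time $m^{O(mn^3\log(n\gamma/\epsilon_{\mathsf{gap}}))}N$ for matrices with entries bounded by $\gamma$. The size of the data is thus no longer the obstacle, but the dimension remains one.

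The main observation of this paper is that the dimension can be removed from the exponent at the price of extra modes, whose number is independent of the dimension. Each transition defines a convex set of matrices, namely those that explain it, and the modes are $m$ points that pierce all these sets. We search instead for a thin *ellipsoid* that meets all the sets, which is a convex problem. We then draw a small Gaussian matrix shaped like this ellipsoid. For any given transition, the draw explains it with a probability that depends only on $m$ and on the ratio $\kappa$ of the norm bound to the gap. Repeated draws cover the data.

We complement the algorithm with lower bounds. For a fixed gap and a small fraction of outliers, the number of modes attainable in polynomial time is $2^{\Theta(m)}$. Under the Unique Games Conjecture, it is $2^{\kappa^{\Theta(1)}}$ when $m=2$. Finally, we show that if the states satisfy a concentration condition, then the output contains an approximation of every frequently active mode, and $m$ of its matrices fit most of the data.

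### 1.1 Related Work

The algorithms known to us that compute a switched model with guarantees on arbitrary noisy data are exponential in the dimension. Besides [4], these include the exact method of Lauer [14], who points to approximation as the way forward, and the subsampling method of Ghosh et al. [9]. Coresets for projective clustering [24] have size exponential in the dimension of the fitted subspaces, which is $n$ here. The algebraic method of Vidal et al. [26] requires noise-free, sufficiently generic data. Ozay et al. [20] treat noise through semidefinite relaxations, without a worst-case polynomial-time guarantee.

Polynomial dependence on the dimension is known under distributional assumptions. Cao, Qi and Wang [7] learn mixtures of linear regressions in polynomial time when the regressors and the noise are Gaussian and the mode is independent of both. List-decodable regression [10, 21] also rounds a semidefinite program to a list of models, but it needs anti-concentrated regressors.

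Fixing the tolerance and letting the number of modes vary is the bounded-error approach of Amaldi and Mattavelli [1] and Bemporad et al. [3]. They repeatedly extract, by a heuristic, one model that fits many of the remaining points. Our outer loop is theirs. What we add is an extraction step with a guarantee.

Several of our tools come from other areas. The two-sided constraint in our relaxation is used by Nemirovski [18] and by Naor, Regev and Vidick [17] for optimization over orthogonal matrices. Lemma 2 is a standard Gaussian shift inequality of the kind used for small-ball probabilities [13]. The pairing estimate in Lemma 3 follows Buchholz's proof of the noncommutative Khintchine inequality [6]. The lower bounds use Chan's theorem [8], the partition idea of Lund and Yannakakis [16], and the reduction scheme of Khot et al. [12]. The fourth-moment step in Lemma 8 is similar to one of Briët, Regev and Saket [5].

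## 2 Problem Formulation

We write $[m]=\{1,\dots,m\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the induced (spectral) norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The vector of entries of $A$ is $\operatorname{vec}(A)$, and $\preceq$ is the semidefinite order. For a random matrix $G$, the notation $G\sim\mathcal N(0,\Sigma)$ refers to the law of $\operatorname{vec}(G)$. The matrix $\operatorname{clip}(A)$ is obtained from $A$ by lowering to $1$ every singular value that exceeds $1$.

**Definition 1** (Fitting). Fix an error bound $\tau\ge0$. A matrix $A$ *fits* a data point $(\mathbf{x},\mathbf{x}')\in\mathbb{R}^n\times\mathbb{R}^n$ with tolerance $\epsilon$ if
$$\|\mathbf{x}'-A\mathbf{x}\|\le\epsilon\|\mathbf{x}\|+\tau .$$
A set of matrices fits a data point if one of its members does.

This is the Euclidean version of the definition in [4]. Appendix A treats the $L_\infty$ version.

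*Remark* 1. Our algorithm and its analysis apply unchanged to rectangular matrices. They therefore cover systems with inputs and switched ARX models [15].

### 2.1 Identification with a Gap and Additional Modes

We call the following problem SLS-COVER-GAP with $M$ modes.

**Inputs:** A number of modes $m$, a list $D$ of $N$ data points, an error bound $\tau\ge0$, tolerances $\epsilon_2>\epsilon_1\ge0$, a norm bound $\gamma\ge\epsilon_{\mathsf{gap}}$, and an outlier fraction $\eta\in[0,1/4]$. We put $\kappa=\gamma/\epsilon_{\mathsf{gap}}$. The instance is *realizable* if some $m$ matrices of norm at most $\gamma$ fit all but at most $\eta N$ points with tolerance $\epsilon_1$.

**Output:** Either FEASIBLE, together with at most $M$ matrices of norm at most $\gamma$ that fit all but at most $2\eta N$ points with tolerance $\epsilon_2$, or INFEASIBLE. The second answer is correct only if the instance is not realizable.

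For $\eta=0$, every data point must be fitted, as in [4]. Our main result is the following.

**Theorem 1.** *A randomized algorithm solves SLS-COVER-GAP with*
$$M=2^{O(m\kappa^2)}\log\min(2N,1/\eta)$$
*modes in time $2^{O(m\kappa^2)}\,\mathsf{poly}(n)\,N$. A FEASIBLE answer is always correct, and on a realizable instance it is returned with probability at least $2/3$.*

The constants and the degree of the polynomial are absolute. Independent repetitions reduce the failure probability geometrically. We count arithmetic operations and Gaussian samples at unit cost. We treat singular value decompositions and, as in [4], semidefinite programs as solvable in polynomial time.

*Remark* 2. The output obeys the same norm bound as the unknown system. In particular, if $\gamma<1$, the learned model is exponentially stable under arbitrary switching.

The next theorem shows that the extra modes are needed.

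**Theorem 2.** *Let $\gamma=1$, $\tau=\epsilon_1=0$ and $\epsilon_2=1/\kappa$. Consider distinguishing realizable instances from instances in which no $M$ matrices of norm at most $1$ fit half of the data with tolerance $\epsilon_2$. There is a constant $c>0$ such that this is NP-hard in each of the following cases:*

*(a) $\kappa=3$, any fixed $\eta>0$, any sufficiently large fixed $m$, and $M=2^{cm}$;*

*(b) $m=2$, $\eta=0$, any sufficiently large fixed $\kappa$, and $M=\kappa^{c}$;*

*(c) $m=2$, any fixed $\eta>0$, any sufficiently large fixed $\kappa$, and $M=2^{c\kappa^{1/3}}$, assuming the Unique Games Conjecture.*

Since $2\eta\le1/2$, a solver for SLS-COVER-GAP with $M$ modes distinguishes the two kinds of instances.

## 3 Gaussian Sampling Algorithm

We first describe the relaxation, then the sampling step, and finally the loop that covers the data.

Dividing all $\mathbf{x}'_i$ and $\tau,\epsilon_1,\epsilon_2$ by $\gamma$, we may assume that $\gamma=1$. The gap is then $\delta=1/\kappa$. We fix
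$$q=\lceil16\kappa\rceil,\qquad \rho=\tfrac1{96}e^{-6mq^2},\qquad s=\Big\lceil \tfrac3\rho\big(n^2\ln(1+6\kappa)+2\big)\Big\rceil. \tag{1}$$

**Algorithm 1: Covering the data.**

1. Set $U\leftarrow D$ and $\mathcal A\leftarrow\emptyset$.
2. While $|U|>2\eta N$:
   - Draw a list $S$ of $s$ points from $U$, independently and uniformly.
   - Obtain a matrix $\hat A$ from Algorithm 2 applied to $S$.
   - If $\hat A$ fits at least $\rho|U|$ points of $U$ with tolerance $\epsilon_2$, *accept* it: add it to $\mathcal A$ and delete these points from $U$.
3. Return FEASIBLE and $\mathcal A$.

The run is stopped with the answer INFEASIBLE if it exceeds the time budget set in Section 3.3.

**Algorithm 2: Proposing one matrix.**

1. Solve the semidefinite program (2) for $S$, obtaining $W$.
2. Draw $G\sim\mathcal N\big(0,W/(mq^2)\big)$ and return $\operatorname{clip}(G)$.

### 3.1 Relaxing the Modes to an Ellipsoid

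For a positive semidefinite $n^2\times n^2$ matrix $W$ and $G\sim\mathcal N(0,W)$, put
$$\mathsf L(W)=\mathbb{E}\,GG^\top,\qquad \mathsf R(W)=\mathbb{E}\,G^\top G.$$
Both maps are linear in $W$. Let $r_i=\epsilon_1\|\mathbf{x}_i\|+\tau$. Our program has the variable $W$ and, for each $i\in S$, a weight $w_i\in[0,1]$ and a matrix $Y_i$:
$$
\begin{aligned}
\text{maximize }\ &\textstyle\sum_{i\in S}w_i\\
\text{subject to }\ &\mathsf L(W)\preceq mI,\quad \mathsf R(W)\preceq mI,\quad\text{and for all } i\in S,\\
&\begin{pmatrix}w_i&\operatorname{vec}(Y_i)^\top\\ \operatorname{vec}(Y_i)&W\end{pmatrix}\succeq0,\quad \|Y_i\|\le w_i,\quad \|w_i\mathbf{x}_i'-Y_i\mathbf{x}_i\|\le w_ir_i .
\end{aligned}\tag{2}
$$
The first line of constraints says that the ellipsoid defined by $W$ is thin. The second says that, after dilation by $w_i^{-1/2}$, it contains a matrix that fits point $i$.

**Lemma 1.** *Suppose that $m$ matrices of norm at most $1$ fit at least $s/3$ points of $S$ with tolerance $\epsilon_1$. Let $W$ be optimal for (2). Then for at least $s/6$ points $i\in S$ there is a matrix $B_i$ with*
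$$\|B_i\|\le1,\qquad\|\mathbf{x}'_i-B_i\mathbf{x}_i\|\le r_i,\qquad \operatorname{vec}(B_i)\operatorname{vec}(B_i)^\top\preceq6W. \tag{3}$$

*Proof.* Let $A_1,\dots,A_m$ be the given matrices and let $W^*=\sum_j\operatorname{vec}(A_j)\operatorname{vec}(A_j)^\top$. Then $\mathsf L(W^*)=\sum_jA_jA_j^\top\preceq mI$, and likewise $\mathsf R(W^*)\preceq mI$. Put $(w_i,Y_i)=(1,A_j)$ if some $A_j$ fits point $i$, and $(w_i,Y_i)=(0,0)$ otherwise. This solution is feasible, so the optimum is at least $s/3$.

In an optimal solution, the weights below $1/6$ sum to at most $s/6$. Hence at least $s/6$ points have $w_i\ge1/6$. For these points take $B_i=Y_i/w_i$. The first two conditions in (3) are immediate, and the Schur complement gives $\operatorname{vec}(B_i)\operatorname{vec}(B_i)^\top\preceq W/w_i$. □

### 3.2 Sampling a Matrix

The matrices $B_i$ may all be different, and $W$ may have full rank. A random matrix is therefore unlikely to be close to any $B_i$. However, it only has to act like $B_i$ on the single vector $\mathbf{x}_i$. We first show that recentring the Gaussian at $B_i$ has a cost that does not depend on the dimension.

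**Lemma 2.** *Let $G\sim\mathcal N(0,\Sigma)$ and suppose that $\operatorname{vec}(B)\operatorname{vec}(B)^\top\preceq\beta\Sigma$. For every measurable set $\mathcal E$,*
$$\Pr[G\in\mathcal E]\ge e^{-\beta}\Pr[B+G\in\mathcal E]^2 .$$

*Proof.* Write $\operatorname{vec}(G)=\Sigma^{1/2}g$ with $g$ standard Gaussian. The hypothesis gives $\operatorname{vec}(B)=\Sigma^{1/2}h$ for some $h$ with $\|h\|^2\le\beta$. Then
$$\Pr[B+G\in\mathcal E]=\mathbb{E}\big[\mathbf 1_{G\in\mathcal E}\,e^{\langle h,g\rangle-\|h\|^2/2}\big].$$
The exponential factor has second moment $e^{\|h\|^2}$, so the claim follows from the Cauchy–Schwarz inequality. □

Next we control the recentred matrix. The norm of $G$ need not be small, since it can grow like $\sqrt{\log n}$. Nevertheless, clipping has little effect on any fixed vector.

**Lemma 3.** *Let $\|B\|\le1$, and let $G$ be a centred Gaussian matrix with $\mathbb{E}\,GG^\top\preceq q^{-2}I$ and $\mathbb{E}\,G^\top G\preceq q^{-2}I$. For every $\mathbf{x}$,*
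$$\mathbb{E}\,\|\operatorname{clip}(B+G)\mathbf{x}-B\mathbf{x}\|^2\le14\,q^{-2}\|\mathbf{x}\|^2 .$$

*Proof.* Let $A=B+G$. For $\sigma\ge0$, Bernoulli's inequality gives $\max(\sigma-1,0)\le\sigma^q/q$. Applying this to the singular values of $A$ yields
$$\|(A-\operatorname{clip}(A))\mathbf{x}\|^2\le q^{-2}\,\mathbf{x}^\top(A^\top A)^q\mathbf{x}. \tag{4}$$
We claim that $\|\mathbb{E}(A^\top A)^q\|\le e^2$.

Write $G=\sum_{a=1}^dg_aG_a$ with independent standard Gaussians $g_a$. Put $G_0=B$ and
$$H_a=\begin{pmatrix}0&G_a\\G_a^\top&0\end{pmatrix},\qquad H=H_0+\sum_{a=1}^dg_aH_a .$$
Then $\|H_0\|\le1$ and $\sum_{a\ge1}H_a^2\preceq q^{-2}I$. Moreover, $(A^\top A)^q$ is a diagonal block of $H^{2q}$.

By Wick's formula, $\mathbb{E}H^{2q}$ has one term for each choice of $r\ge0$ disjoint pairs among the $2q$ positions. This term is a sum over $a_1,\dots,a_r\in[d]$. The summand is the product that has $H_{a_j}$ at both positions of the $j$-th pair and $H_0$ at every unpaired position.

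To bound such a term, work in $\mathbb{R}^{2n}\otimes(\mathbb{R}^{d})^{\otimes r}$. At the left position of the $j$-th pair, place
$$X_j=\sum_{a=1}^dH_a\otimes(e_1e_a^\top)_j ,$$
where the subscript indicates action on the $j$-th copy of $\mathbb{R}^d$. At its right position place $X_j^\top$, and at unpaired positions place $H_0\otimes I$. The matrix $e_1e_a^\top e_{a'}e_1^\top$ equals $e_1e_1^\top$ if $a=a'$ and is zero otherwise. Hence the product of these $2q$ operators is our term tensored with $(e_1e_1^\top)^{\otimes r}$. Since $\|X_jX_j^\top\|=\|\sum_{a\ge1}H_a^2\|\le q^{-2}$, the term has norm at most $q^{-2r}$.

There are at most $(2q)^{2r}/(2^rr!)$ choices of $r$ pairs. Therefore $\|\mathbb{E}H^{2q}\|\le\sum_r2^r/r!=e^2$, which proves the claim.

By (4), the root mean square of $\|(A-\operatorname{clip}(A))\mathbf{x}\|$ is at most $e\|\mathbf{x}\|/q$. That of $\|G\mathbf{x}\|$ is at most $\|\mathbf{x}\|/q$. The triangle inequality and $(1+e)^2<14$ finish the proof. □

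**Lemma 4.** *If point $i$ has a matrix $B_i$ satisfying (3), then the output of Algorithm 2 fits it with tolerance $\epsilon_1+\delta/3$ with probability at least $24\rho$.*

*Proof.* Let $\mathcal E$ be the set of matrices $A$ with $\|\operatorname{clip}(A)\mathbf{x}_i-B_i\mathbf{x}_i\|\le(\delta/3)\|\mathbf{x}_i\|$. If $G\in\mathcal E$, the output fits the point as required.

By the first line of constraints in (2), the matrix $G$ drawn in Algorithm 2 satisfies the hypotheses of Lemma 3. Markov's inequality gives
$$\Pr[B_i+G\notin\mathcal E]\le126\kappa^2/q^2<1/2.$$
Lemma 2 applies with $\beta=6mq^2$, so $\Pr[G\in\mathcal E]\ge\frac14e^{-6mq^2}=24\rho$. □

### 3.3 Complexity Analysis

**Lemma 5.** *On a realizable instance, each iteration of Algorithm 1 accepts with probability at least $\rho$, whatever happened in earlier iterations.*

*Proof.* Since $|U|>2\eta N$, the $m$ promised matrices fit more than half of $U$ with tolerance $\epsilon_1$. By Hoeffding's inequality, they fit at least $s/3$ points of $S$, except with probability $e^{-s/18}$.

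Take a $\delta/3$-net of the unit ball of the spectral norm, with at most $(1+6\kappa)^{n^2}$ elements. Call an element *poor* if it fits fewer than $\rho|U|$ points of $U$ with tolerance $\epsilon_1+2\delta/3$. By Chernoff's bound, a poor element fits $2\rho s$ or more points of $S$ with that tolerance with probability at most $e^{-\rho s/3}$. By (1), the probability that some poor element does so is at most $e^{-2}$.

With probability at least $1/2$, the sample $S$ avoids both failures. Fix such a sample. By Lemmas 1 and 4, the expected fraction of $S$ that $\hat A$ fits with tolerance $\epsilon_1+\delta/3$ is at least $4\rho$. This fraction is therefore at least $2\rho$ with probability at least $2\rho$.

In that event, the net element nearest to $\hat A$ fits at least $2\rho s$ points of $S$ with tolerance $\epsilon_1+2\delta/3$, so it is not poor. Hence $\hat A$ fits at least $\rho|U|$ points of $U$ with tolerance $\epsilon_1+\delta=\epsilon_2$. □

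*Proof of Theorem 1.* Every accepted matrix has norm at most $1$, and every deleted point is fitted with tolerance $\epsilon_2$. After $j$ acceptances, $|U|\le(1-\rho)^jN$. Let
$$M=\lceil\rho^{-1}\ln\min(2N,1/\eta)\rceil.$$
After $M$ acceptances we have $|U|\le\max(1/2,\eta N)$, so the loop has ended. Thus every FEASIBLE answer is correct.

An iteration costs $\mathsf{poly}(s,n)+O(n^2|U|)$. By Lemma 5, the expected running time on a realizable instance is at most
$$\frac1\rho\sum_{j<M}\Big(\mathsf{poly}(s,n)+O\big(n^2(1-\rho)^jN\big)\Big)\le2^{O(m\kappa^2)}\,\mathsf{poly}(n)\,N .$$
Set the time budget to three times this bound and apply Markov's inequality. □

### 3.4 Returning to $m$ Modes

Theorem 2 rules out removing the extra modes in general. They can be removed when the states satisfy a concentration condition. In this subsection $\tau=0$, $\eta>0$, and all $\mathbf{x}_i$ are nonzero.

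**Definition 2** (Concentrated States). The states are *$\zeta$-concentrated* around a function $\nu$ if, for every matrix $\Delta$ with $\|\Delta\|\le2\gamma$, all but at most $\zeta N$ points satisfy
$$\Big|\,\|\Delta\mathbf{x}_i\|/\|\mathbf{x}_i\|-\nu(\Delta)\Big|\le\epsilon_{\mathsf{gap}}. \tag{5}$$

**Corollary 1.** *Let $A_1^*,\dots,A_m^*$ witness realizability. Let the states be $(\eta/M)$-concentrated around $\nu$, and let $\mathcal A$ be a FEASIBLE output. For each $A_j^*$ that fits more than $3\eta N$ points with tolerance $\epsilon_1$, some $\hat A\in\mathcal A$ satisfies $\nu(\hat A-A_j^*)\le2\epsilon_2$. Moreover, at most $m$ members of $\mathcal A$ fit all but $(3m+1)\eta N$ points with tolerance $3\epsilon_2$.*

*Proof.* More than $\eta N$ of the points fitted by such an $A_j^*$ are also fitted by $\mathcal A$. So a single $\hat A\in\mathcal A$ fits more than $\eta N/M$ of them. On these points, $\Delta=\hat A-A_j^*$ satisfies $\|\Delta\mathbf{x}_i\|\le(\epsilon_1+\epsilon_2)\|\mathbf{x}_i\|$. At least one of them obeys (5), whence $\nu(\Delta)\le\epsilon_1+\epsilon_2+\epsilon_{\mathsf{gap}}=2\epsilon_2$.

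Consequently, every point that obeys (5) and is fitted by $A_j^*$ is fitted by $\hat A$ with tolerance $\epsilon_1+2\epsilon_2+\epsilon_{\mathsf{gap}}=3\epsilon_2$. Keep one such $\hat A$ for each of these modes. Each of the $m$ true modes loses at most $3\eta N$ points, and there are at most $\eta N$ outliers. □

Such a subset can be found by trying all $M^m$ choices.

For example, suppose that the directions $\mathbf{x}_i/\|\mathbf{x}_i\|$ are independent and uniform on the sphere, and take $\nu(\Delta)=\|\Delta\|_F/\sqrt n$. For a fixed $\Delta$, concentration on the sphere [25] bounds the probability of a deviation above $\epsilon_{\mathsf{gap}}/2$ by $2e^{-\Omega(n/\kappa^2)}$. Apply Chernoff's bound to each element of an $\epsilon_{\mathsf{gap}}/4$-net, of size at most $(1+16\kappa)^{n^2}$. This gives $\zeta$-concentration with probability at least $0.99$ once $n\ge C\kappa^2\log(2/\zeta)$ and $N\ge Cn^2\log(2\kappa)/\zeta$, for an absolute constant $C$. The modes and the noise may be chosen after seeing the states.

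## 4 Lower Bounds

We now prove Theorem 2. Each data set is described by a random experiment and consists of all its equally likely outcomes. The last step of the experiment draws a sign vector $\xi$, on which both $\mathbf{x}$ and $\mathbf{x}'$ depend linearly. For a candidate matrix $A$, the residual is therefore $\mathbf{x}'-A\mathbf{x}=Z\xi$ for a matrix $Z$ that does not depend on $\xi$.

**Lemma 6.** *For a nonzero matrix $Z$ and a uniform sign vector $\xi$,*
$$\Pr\big[\|Z\xi\|^2\le\tfrac12\|Z\|_F^2\big]\le8\|Z\|^2/\|Z\|_F^2 .$$

*Proof.* The variable $\|Z\xi\|^2$ has mean $\|Z\|_F^2$ and variance at most $2\|Z^\top Z\|_F^2\le2\|Z\|^2\|Z\|_F^2$. Apply Chebyshev's inequality. □

### 4.1 Dependence on the Number of Modes

It suffices to treat $m$ a power of two. Let $k=m-1$, and let $\mathcal C\subseteq\{\pm1\}^k$ be the Hadamard code without its constant coordinate. This is a balanced, pairwise independent subgroup with $m$ elements.

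Consider variables partitioned into sets $V_1,\dots,V_k$. A *constraint* consists of variables $v_a\in V_a$ and signs $b_a$, for $a\in[k]$. A $\pm1$ assignment $\phi$ satisfies it if $(b_a\phi(v_a))_{a}\in\mathcal C$. Chan [8, Theorem 1.1] proves that, for fixed $k\ge3$ and $\theta>0$, it is NP-hard to distinguish the following two cases for a list of constraints:

- some assignment satisfies at least a $1-\theta$ fraction;
- every assignment satisfies at most an $m2^{-k}+\theta$ fraction.

*Proof of Theorem 2(a).* Take $\theta=\min(\eta,m2^{-k})$ and $R=2^{k+7}$. Give each variable a block of $R$ state coordinates. Draw a constraint and vectors $\xi_1,\dots,\xi_k\in\{\pm1\}^R$. In the block of $v_a$, let $\mathbf{x}$ equal $\xi_a$ and let $\mathbf{x}'$ equal $b_a\xi_a$. All other coordinates are zero. For fixed $m$, the data set has polynomial size.

Suppose that $\phi$ satisfies a $1-\theta$ fraction of the constraints. For $y\in\mathcal C$, let $A_y$ multiply the block of each $v\in V_a$ by $y_a\phi(v)$. These $m$ matrices have norm $1$, and they fit exactly every point that comes from a satisfied constraint.

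Now suppose that the second case holds, and let $\|A\|\le1$. Let $\phi(v)$ be the sign of the trace of the diagonal block $A_{vv}$, with ties broken arbitrarily. Call a constraint *close* if $\phi(v_a)\ne b_a$ for at most $k/4$ indices $a$.

Flip each value of $\phi$ independently with probability $1/4$. A close constraint then has $\phi(v_a)=b_a$ for all $a$ with probability at least
$$(1/4)^{k/4}(3/4)^{3k/4}\ge2^{-0.82k}.$$
In that event it is satisfied, because $\mathcal C$ contains the all-ones vector. Hence at most a $2m2^{-0.18k}$ fraction of the constraints are close.

If $\phi(v_a)\neq b_a$, then $\|b_aI-A_{v_av_a}\|_F^2\ge R-2b_a\operatorname{tr}A_{v_av_a}\ge R$. So a constraint that is not close has $\|Z\|_F^2\ge kR/4$, while $\|Z\|\le2$. Fitting with tolerance $1/3$ requires $\|Z\xi\|^2\le kR/9$. By Lemma 6, this has probability at most $128/(kR)\le2^{-k}$.

Thus $A$ fits at most a $(2m+1)2^{-0.18k}$ fraction of the data, and $2^{\Omega(m)}$ matrices are needed to fit half of it. □

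### 4.2 A Selection Gadget for Two Modes

When the gap is small, a matrix can be forced to choose among many copies of a signal, some of which are corrupted. Fix a large integer $K$ and a finite set of variables. A *query* $Q$ is a list of pairs $(v,T)$, where $v$ is a variable and $T\in\{\pm1\}^K$. We are given a list of queries, all of the same length. Queries, and pairs within a query, are drawn uniformly.

**Lemma 7.** *For fixed $K$, one can construct in polynomial time a data set with the following properties.*

*(i) Suppose that there are choices $(h_v,b_v)\in[K]\times\{\pm1\}$ and signs $j_Q$ such that $\Pr_{Q,(v,T)}[j_Qb_v\ne T_{h_v}]\le\theta$. Then two matrices of norm $1$ fit exactly all but a $32K\theta$ fraction of the data.*

*(ii) For every $A$ with $\|A\|\le1$ there are vectors $f^v\in\mathbb{R}^K$ with $\|f^v\|_1\le1$ such that the fraction of the data fitted by $A$ with tolerance $1/(26K)$ is at most*
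$$\Pr_Q\Big[\mathbb{E}_{(v,T)\in Q}\langle T,f^v\rangle>\tfrac12\Big]+2^{1-K}.$$

*Proof.* Let $k=32K$ and $\lambda=\lceil\sqrt{2K}\rceil\le2\sqrt K$. The integer $R$ will be chosen below as a function of $K$. For each $a\in[k]$ and each variable $v$, create a block $(a,v)$ of state coordinates. It has $2K$ input parts, indexed by $(h,b)\in[K]\times\{\pm1\}$, and one output part. Each part has $R$ coordinates.

Draw a query $Q$ and $k$ independent pairs $(v_a,T^a)$ from it. Then draw independent sign vectors $\xi^a_0,\dots,\xi^a_K\in\{\pm1\}^R$. In block $(a,v_a)$, input part $(h,b)$ of $\mathbf{x}$ equals
$$\xi^a_0\ \text{ if } b=T^a_h,\qquad \xi_0^a+\lambda\xi^a_h\ \text{ otherwise},$$
and the output part of $\mathbf{x}'$ equals $\xi^a_0$. All other coordinates of $\mathbf{x}$ and $\mathbf{x}'$ are zero. Note that $\|\mathbf{x}\|^2\le10K^2kR$.

(i) For $j=\pm1$, let $A_j$ copy input part $(h_v,jb_v)$ of each block $(a,v)$ to the output part of that block. Then $A_{j_Q}\mathbf{x}=\mathbf{x}'$ unless one of the $k$ pairs violates $j_Qb_v=T_{h_v}$. This has probability at most $k\theta$.

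(ii) Consider the row of $A$ for the $r$-th output coordinate of block $(a,v)$. Let $\alpha_{h,b}$ be its entry at the $r$-th coordinate of input part $(h,b)$ of the same block. If the $a$-th pair is $(v,T)$, the corresponding row of $Z$ has squared norm at least
$$\Big(1-\sum_{h,b}\alpha_{h,b}\Big)^2+\lambda^2\sum_h\alpha_{h,-T_h}^2. \tag{6}$$

We associate with this row a distribution $P$ on the pairs $(h,b)$. If $\sum\alpha_{h,b}\ge1/2$, then $\sum\alpha_{h,b}^2\ge1/(8K)$, and we take $P(h,b)$ proportional to $\alpha_{h,b}^2$. Otherwise we take $P$ uniform. In both cases, (6) is at least $\frac14P[b\ne T_h]$ for every $T$.

Let $f^{a,v}_h$ be the average of $P(h,1)-P(h,-1)$ over the $R$ output rows of the block. Then $\|f^{a,v}\|_1\le1$, and summing over rows gives
$$\|Z\|_F^2\ge\frac R8\sum_{a=1}^k\big(1-\langle T^a,f^{a,v_a}\rangle\big).$$

Put $f^v=\frac1k\sum_af^{a,v}$, and fix a query with $\mathbb{E}\langle T,f^v\rangle\le1/2$. By Hoeffding's inequality, the average of the $k$ inner products exceeds $3/4$ with probability at most $e^{-k/32}=e^{-K}$. Otherwise $\|Z\|_F^2\ge kR/32$, whereas fitting requires $\|Z\xi\|^2\le10kR/26^2<kR/64$. By Lemma 6, this has probability at most $256\|Z\|^2/(kR)$.

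The map $\xi\mapsto\mathbf{x}$ has squared norm at most $2K+K\lambda^2$, so $\|Z\|$ is bounded in terms of $K$ alone. Choosing $R$ large makes the last probability at most $2^{-K}$. □

### 4.3 Dependence on the Gap

We apply Lemma 7 with $K=\lfloor\kappa/26\rfloor$, so that $\epsilon_2\le1/(26K)$.

A *projection game* is a left-regular bipartite graph in which every edge $(u,v)$ carries a map $\pi:[L']\to[L]$. A labeling satisfies the edge if $\pi(\ell_v)=\ell_u$. The *value* is the largest fraction of edges that a labeling satisfies. We use two statements.

- By the PCP theorem and parallel repetition [2, 22], there is $c'>0$ such that, for every large $K$, it is NP-hard to distinguish value $1$ from value at most $K^{-c'}$ when $L\le L'=K$.
- The Unique Games Conjecture [11] asserts that for every $\theta>0$ there is $L=L'$ for which it is NP-hard to distinguish value at least $1-\theta$ from value at most $\theta$ when all the maps are bijections.

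*Proof of Theorem 2(b).* The variables are the right vertices. For each left vertex $u$ and each $z\in\{\pm1\}^L$, form the query that lists $(v,z\circ\pi)$ over the edges at $u$.

If the value is $1$, Lemma 7(i) applies with $\theta=0$, $(h_v,b_v)=(\ell_v,1)$ and $j_Q=z_{\ell_u}$.

Suppose that the value is at most $K^{-c'}$, and let $f^v$ be given by Lemma 7(ii). Label each $v$ at random so that label $h$ has probability at least $|f^v_h|$. Let $P_u$ be the law of $\pi(\ell_v)$ for a random edge at $u$, and label $u$ independently according to $P_u$. The expected fraction of satisfied edges is $\mathbb{E}_u\sum_\ell P_u(\ell)^2$, so this quantity is at most $K^{-c'}$.

The function $z\mapsto\mathbb{E}_v\langle z\circ\pi,f^v\rangle$ is linear, and its $\ell$-th coefficient has absolute value at most $P_u(\ell)$. Its second moment over $u$ and $z$ is thus at most $K^{-c'}$. By Markov's inequality and Lemma 7(ii), each matrix fits at most a $4K^{-c'}+2^{1-K}$ fraction of the data. □

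To obtain an exponential bound, we make $K$ independent of the alphabet of the game. Let $\Omega=([K]\times\{\pm1\})^L$, with elements $\omega=(h_\ell,b_\ell)_{\ell\in[L]}$. For $z\in\{\pm1\}^L$, let $\mu_z$ be the law of $(\omega,T)$ in which $T\in\{\pm1\}^K$ and $h_1,\dots,h_L$ are independent and uniform, and $b_\ell=z_\ell T_{h_\ell}$. For $f:\Omega\to\mathbb{R}^K$ with $\|f(\omega)\|_1\le1$ for all $\omega$, define
$$F_f(z)=\mathbb{E}_{\mu_z}\langle T,f(\omega)\rangle\in[-1,1].$$
We write $\widehat F(S)$ for the Fourier coefficients of a function $F$ on $\{\pm1\}^L$. We use the hypercontractive inequality [19]: for $t\ge2$,
$$(\mathbb{E}|F|^t)^{2/t}\le\sum_S(t-1)^{|S|}\widehat F(S)^2.$$

**Lemma 8.** *Let $K$ be large. If $|\widehat{F_f}(\{\ell\})|\le1/K$ for all $\ell$, then $\Pr_z[F_f(z)>1/2]\le2^{-\Omega(K^{1/3})}$, uniformly in $L$.*

*Proof.* Write $F=F_f$. When $z$ is uniform, $\omega$ is uniform and independent of $T$, and $z_\ell=b_\ell T_{h_\ell}$. Hence
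$$\widehat F(S)=\mathbb{E}_\omega\Big[\prod_{\ell\in S}b_\ell\sum_{r\in[K]}f_r(\omega)\,\mathbb{E}_T\Big(T_r\prod_{\ell\in S}T_{h_\ell}\Big)\Big]. \tag{7}$$
The inner expectation is $0$ or $1$, and it is $1$ for at most one $r$. For $|S|=d$, the probability over $(h_\ell)$ that such an $r$ exists is $p_d=K\,\mathbb{E}\,\bar T^{d+1}$, where $\bar T$ is the mean of the entries of $T$. Thus $p_d=0$ for even $d$. Along odd $d$ it is nonincreasing, and comparison with Gaussian moments gives
$$p_d\le d!!\,K^{-(d-1)/2}\le(d/K)^{(d-1)/2}.$$

In (7), average over $(b_\ell)$ first and apply the Cauchy–Schwarz inequality over $(h_\ell)$. This gives
$$\widehat F(S)^2\le p_{|S|}\,\beta_S,\qquad\text{where }\ \beta_S=\mathbb{E}_h\sum_r\Big(\mathbb{E}_b\,f_r(\omega)\prod_{\ell\in S}b_\ell\Big)^2. \tag{8}$$
By Parseval's identity, $\sum_S\beta_S=\mathbb{E}\|f(\omega)\|^2\le1$.

Since $p_1=1$, degree one needs a separate estimate. Put
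$$a_\ell=\widehat F(\{\ell\}),\qquad y=\sum_\ell a_\ell^2,\qquad X_r=\sum_\ell a_\ell b_\ell\mathbf 1[h_\ell=r].$$
By (7), $y=\mathbb{E}\sum_rf_r(\omega)X_r\le\mathbb{E}\max_r|X_r|$. Therefore
$$y^4\le\sum_r\mathbb{E}X_r^4\le\frac{3y^2}K+\sum_\ell a_\ell^4\le\frac{3y^2}{K}+\frac y{K^2}.$$
If $y\ge1/K$, the right side is at most $4y^2/K$. So $y\le2/\sqrt K$ in all cases.

Let $t$ be the largest odd integer with $t^3\le K/1000$. Split $F=F_{\mathrm{lo}}+F_{\mathrm{hi}}$ into the parts of degree less than $t$ and at least $t$. For odd $d$ with $3\le d<t$,
$$t^dp_d\le\frac{t^3d}K\Big(\frac{t^2d}K\Big)^{(d-3)/2}\le d\cdot1000^{-(d-1)/2}\le\frac3{1000}.$$
By hypercontractivity and (8), for large $K$,
$$(\mathbb{E}|F_{\mathrm{lo}}|^t)^{2/t}\le\frac{2t}{\sqrt K}+\frac3{1000}\le\frac1{64}.$$
Hence $\Pr[|F_{\mathrm{lo}}|>1/4]\le2^{-t}$. Also, (8) gives $\mathbb{E}F_{\mathrm{hi}}^2\le p_t\le1000^{-(t-1)/2}$, so $\Pr[|F_{\mathrm{hi}}|>1/4]\le2^{-t}$. Adding the two probabilities proves the lemma. □

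*Proof of Theorem 2(c).* Take a unique game with $\theta\le\min\big(\eta/(32K),\,2^{-K}/(8K^3)\big)$. The variables are the pairs $(v,\omega)$ with $v$ a right vertex and $\omega\in\Omega$. There is one query for each left vertex $u$ and each $z\in\{\pm1\}^L$. To draw from it, choose an edge $(u,v)$ at $u$ and $(\omega,T)\sim\mu_z$, and return the variable $(v,\omega\circ\pi)$ together with $T$.

Suppose that a labeling satisfies a $1-\theta$ fraction of the edges. Give the variable $(v,\omega)$ the choice $\omega_{\ell_v}$, and put $j_Q=z_{\ell_u}$. On a satisfied edge, the queried variable has the choice $\omega_{\ell_u}=(h,z_{\ell_u}T_h)$, where $h=h_{\ell_u}$. By Lemma 7(i), the instance is realizable.

Suppose now that the value is at most $\theta$. Lemma 7(ii) associates with any matrix of norm at most $1$ a family of functions $f^v:\Omega\to\mathbb{R}^K$. Put $f^u(\omega)=\mathbb{E}_vf^v(\omega\circ\pi)$, averaging over the edges at $u$. The expectation in Lemma 7(ii) for the query $(u,z)$ is
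$$F_{f^u}(z)=\mathbb{E}_vF_{f^v}(z\circ\pi).$$

Call $u$ *exceptional* if $|\widehat{F_{f^u}}(\{\ell\})|>1/K$ for some $\ell$, and give it such a label. At least a $1/(2K)$ fraction of its edges then satisfy $|\widehat{F_{f^v}}(\{\pi^{-1}(\ell)\})|>1/(2K)$. By Parseval's identity, each $v$ has at most $4K^2$ labels with a coefficient this large. Giving $v$ one of them at random shows that the fraction of exceptional $u$ is at most $8K^3\theta\le2^{-K}$.

Lemma 8 applies to all other $u$. By Lemma 7(ii), each matrix fits at most a $2^{-\Omega(K^{1/3})}$ fraction of the data. □

## 5 Conclusions: Limitations and Future Work

For systems of bounded gain, a tolerance gap makes it possible to fit a switched linear model in time polynomial in the dimension and linear in the size of the data. The price is a larger number of modes, which does not depend on the dimension. In the presence of outliers it must be exponential in $m$, and under the Unique Games Conjecture it must also be exponential in a power of $\kappa$.

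The results have four limitations.

- The constants in (1) are far too large for direct use, and we report no experiments.
- We need a bound on the induced norm of the modes. A bound on their entries alone lets $\kappa$ grow with $n$. For small $n$ and very small gaps, the algorithm of [4] is preferable, and it uses exactly $m$ modes.
- The two exponential lower bounds use a positive fraction of outliers. Without outliers we prove only the bound $\kappa^{c}$.
- We do not know the correct power of $\kappa$ between $1/3$ and $2$, or whether the factor $\log N$ is needed when every point must be fitted.

## A Problem Formulation Using the $L_\infty$ Norm

Here fitting is measured in the $L_\infty$ norm and $\gamma$ bounds the entries of the matrices, as in the main formulation of [4]. In addition, we are given a bound $\Gamma\ge\epsilon_{\mathsf{gap}}$ on the induced $L_\infty$ norm of the true modes, and we put $\kappa=\Gamma/\epsilon_{\mathsf{gap}}$.

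**Theorem 3.** *Suppose that $m$ matrices, with induced norm at most $\Gamma$ and entries of magnitude at most $\gamma-\epsilon_{\mathsf{gap}}$, fit all but $\eta N$ points with tolerance $\epsilon_1$. In time $(2n)^{O(m\kappa^2)}N$, and with probability at least $2/3$, one can find $(2n)^{O(m\kappa^2)}\log\min(2N,1/\eta)$ matrices with entries in $[-\gamma,\gamma]$ that fit all but $2\eta N$ points with tolerance $\epsilon_2$.*

*Proof.* The entries of the true modes have magnitude at most $\Gamma$, so we may assume $\gamma\le\Gamma+\epsilon_{\mathsf{gap}}$.

Modify (2) as follows. Use the $L_\infty$ norm in $r_i$ and in the residual constraint. Replace $\|Y_i\|\le w_i$ by the entrywise bound $w_i(\gamma-\epsilon_{\mathsf{gap}})$. Replace the first line of constraints by
$$\mathbb{E}\,(G\mathbf{x}_i)_a^2\le m\Gamma^2\|\mathbf{x}_i\|_\infty^2,\qquad \mathbb{E}\,G_{ab}^2\le m\Gamma^2\qquad(i\in S,\ a,b\in[n]),$$
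where $G\sim\mathcal N(0,W)$. These constraints are linear in $W$, so the problem is still a semidefinite program [23]. They hold for $W^*$, so Lemma 1 carries over with the corresponding conditions on $B_i$.

In Algorithm 2, draw $G\sim\mathcal N(0,W/\beta)$ with $\beta=18m\kappa^2\ln(8n^2)$, and truncate its entries to $[-\gamma,\gamma]$. Fix a point $i$ given by Lemma 1. The Gaussian tail bound and a union bound over $n+n^2$ variables show that, with probability at least $1/2$, all entries of $G$ have magnitude at most $\epsilon_{\mathsf{gap}}/3$ and
$$\|G\mathbf{x}_i\|_\infty\le(\epsilon_{\mathsf{gap}}/3)\|\mathbf{x}_i\|_\infty.$$
In that event, $B_i+G$ is unchanged by truncation and fits point $i$ with tolerance $\epsilon_1+\epsilon_{\mathsf{gap}}/3$. Lemma 2 now gives the conclusion of Lemma 4 with $\rho=e^{-6\beta}/96=(2n)^{-O(m\kappa^2)}$.

In Lemma 5, use the grid of spacing $\epsilon_{\mathsf{gap}}/(3n)$ in $[-\gamma,\gamma]^{n\times n}$. It is an $\epsilon_{\mathsf{gap}}/3$-net for the induced $L_\infty$ norm and has $O(n\kappa)^{n^2}$ elements. Hence $s=O(n^2\log(2n\kappa)/\rho)$ samples suffice, and the rest of Section 3.3 applies unchanged. □
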